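# Reconstruction Thresholds for Fully Interactive Message Passing on Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a $d$-ary broadcast tree with edge correlation $\theta$, belief propagation retains information about the root exactly when $\eta=d\theta^2-1$ is positive. With messages from an alphabet of size $L$, a single upward pass is known to need a margin $\eta$ between two unspecified powers of $1/L$. We study protocols in which a vertex may query its children repeatedly and adaptively, with unlimited downward communication and $\log_2L$ upward bits per edge. We prove that every such protocol needs $\eta\ge c_d/(L^2\log L)$, while a margin $C_d/L^2$ suffices. Interaction therefore cannot reach the Kesten–Stigum threshold, and the critical exponent is two. When each edge carries one query and one answer, we determine the margin asymptotically: it is $(1-1/d)\sqrt3\pi/(2L^2)$. The lower bounds rest on a Gaussian envelope: the posterior mean produced by any querying strategy is a conditional expectation of a nearly Gaussian variable whose variance is barely larger than the best attainable one.

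**Keywords:** belief propagation, broadcasting on trees, interactive communication, quantization, lower bounds

## 1 Introduction

In the broadcast model, a random sign at the root of a $d$-ary tree is copied along the edges with noise, and the task is to infer it from the leaves. Let $\theta$ be the correlation across an edge and put $\eta=d\theta^2-1$. Belief propagation (BP), which computes the exact posterior, keeps a fixed advantage over a coin toss at all depths if and only if $\eta>0$ [2, 5, 9]. The boundary $\eta=0$ is the Kesten–Stigum threshold. It also governs detection in the sparse two-community block model [13], and it is a standard benchmark for message-passing algorithms.

BP sends real numbers. Evans, Kenyon, Peres and Schulman [5] conjectured that no recursive algorithm with a finite message alphabet works all the way to the threshold. Jain, Koehler, Liu and Mossel [8] proved this conjecture. They showed that the margin needed with $L$ symbols lies between $L^{-C_d}$ and $L^{-c_d}$, leaving the exponent undetermined.

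These results concern one pass from the leaves to the root, in which every subtree chooses its message without knowing what the others have seen. An interactive algorithm can do more. It can gather rough estimates first, ask for more precision where the decision is close, and tailor each question to earlier answers. Siblings then send dependent messages even when their parent's spin is fixed. This removes the independence on which the known proof relies.

One could try to remove the interaction by having each vertex send its answers to all possible questions. With $b$ bits in each direction, this table has exponential length, so the reduction gives at best $b\gtrsim\log\log(1/\eta)$. With unrestricted questions it gives nothing.

This raises two questions. Can interaction bring bounded bandwidth down to the Kesten–Stigum threshold? If it cannot, how large is the gap?

### 1.1 Our contributions

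We answer the first question negatively and determine the gap up to a factor $\log L$. The lower bound allows any number of rounds, any adaptive order of queries, unlimited downward messages and local memory, public randomness, and a different rule at every vertex. To our knowledge, no lower bound was previously known for this class.

For sequential protocols, which send one query and one answer along each edge, we find the exact leading constant. As a consequence, we also obtain the exponent left undetermined in [8], together with the one-pass constant up to a factor $d/(d-1)$. Table 1 collects the results. Throughout,
$$D=\frac{\sqrt3\,\pi}{2}.$$

| Protocol class | Necessary margin | Sufficient margin | Earlier lower bound |
|---|---|---|---|
| Fully interactive | $c_d/(L^2\log L)$ | $(1-1/d)D/L^2$ | none |
| Sequential | $(1-1/d)D/L^2$ | $(1-1/d)D/L^2$ | none |
| One pass | $(1-1/d)D/L^2$ | $D/L^2$ | $L^{-c_d}$ [8] |

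*Table 1. The margin $\eta$ for reconstruction with bandwidth $L$. Entries containing $D$ hold up to a factor $1+o(1)$ as $L\to\infty$.*

### 1.2 Related work

**Reconstruction with limited resources.** Mossel [12] treated symmetric one-bit rules. The closest work is [8], which considers one-pass rules that are constant on each level. It shows that a good rule must produce an almost Gaussian posterior mean, which a variable with $L$ values cannot be. We follow that general plan, but replace its central limit argument for independent sums. Our second-moment recursion is of the kind used in [3]. Moitra, Mossel and Sandon [11] study reconstruction by circuits, which need not follow the edges of the tree.

**Interactive estimation.** The rectangle property of protocols [10] implies that independent inputs remain independent given a transcript. Barnes, Han and Özgür [1] and Cai and Li [4] use this factorization to split the Fisher information of an interactive transcript among the parties. We use it conditionally on the hidden spins. Here second moments alone recover only the Kesten–Stigum bound, so we also control the distribution of the posterior mean.

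**Quantization and martingales.** The constant $D$ is the Panter–Dite constant for Gaussian scalar quantization [15, 6]. We prove the two stable versions of their formula that we need, by the classical methods. Our other tools are Snell envelopes [14], the Doob and Burkholder inequalities, and Skorokhod embedding [7].

**Notation.** The constants $c,C>0$ depend only on $d$ unless stated otherwise. We write $a\oplus b=(a+b)/(1+ab)$. Since $\tanh u\oplus\tanh v=\tanh(u+v)$, this operation is associative and satisfies $|a\oplus b|\le|a|+|b|$. For a finite process $Z$, we let $[Z]=\sum_t(\Delta Z_t)^2$ and $Z^*=\max_t|Z_t|$.

## 2 Message Passing Setup

Fix $d\ge2$ and $\theta\in(0,1)$, and consider the complete $d$-ary tree of height $n$. The root has a uniform spin in $\{-1,1\}$. Independently on each edge, the child's spin equals the parent's with probability $(1+\theta)/2$. We write $\sigma_v$ for the spin of $v$. Each leaf knows its own spin, and the other spins are hidden.

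**Definition 2.1 (Protocol).** A vertex communicates with a child by sending a *query* and receiving an *answer*. The query belongs to an arbitrary finite set and specifies the alphabet of the answer. Before answering, the child may query its own children, in any order and any finite number of times. The root starts the execution and ends it by guessing its spin. The protocol has *bandwidth* $L\ge2$ if, in every execution and on every edge, the product of the sizes of the answer alphabets is at most $L$.

Vertices remember everything they have seen and share random coins. They send upward messages only when queried, so timing carries no uncharged information. We denote this class by $\mathrm{int}$.

**Example 2.1 (Several sweeps).** An algorithm with $R$ upward sweeps of $p$-bit messages, separated by arbitrary downward sweeps, has bandwidth $2^{Rp}$.

**Example 2.2 (Sequential protocols).** In the class $\mathrm{seq}$, each edge carries at most one query. The order of the children and the queries sent to them may depend on earlier answers.

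**Example 2.3 (One pass).** In the class $\mathrm{one}$, each vertex sends a single message computed from its children's messages. This class contains the algorithms of [5, 8].

We say that a class *reconstructs* if its best success probability does not tend to $1/2$ as $n\to\infty$. For each class $\mathcal P$, define
$$\eta_{\mathcal P}(L)=\inf\{\eta:\ \mathcal P\text{ reconstructs with bandwidth }L\},$$
with $\inf\emptyset=d-1$. Reconstruction is monotone in $\eta$, because public coins can add noise to an edge by flipping all leaves below it. Also $\eta_{\rm int}\le\eta_{\rm seq}\le\eta_{\rm one}$.

## 3 General Bandwidth Lower Bounds

We first treat the full class and then sharpen the argument for sequential protocols. Proofs are given in the appendices.

### 3.1 Fully interactive protocols

For lower bounds we may fix the coins. A *history* at a vertex $u$ is a sequence of query–answer pairs on the edge above $u$. The root is given an imaginary parent that asks for its guess. A query is *admissible* after a history if it follows that history in some execution. A *strategy* at $u$ is a rule that, after each history, asks an admissible query or stops.

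Running a strategy against the subtree of $u$ produces a final history $\tau$ and a *score* $\xi=\mathbb E[\sigma_u\mid\tau]$. Fix $L$ and one of the classes $\mathrm{int}$ and $\mathrm{seq}$. Let $x_n$ be the supremum of $\mathbb E\xi^2$ over its protocols, their vertices of height $n$, and all strategies. Reconstruction implies $x:=\limsup_n x_n>0$. In that case put
$$s=(1+\eta^2)x,\qquad \delta=\eta\log(1/\eta),\qquad \rho=1-\mathbb E\xi^2/s .$$
We call $\rho$ the *slack* of the strategy. At large heights every strategy has $\rho\in[0,1]$. At infinitely many heights some strategy has $\rho\le2\eta^2$.

**Proposition 3.1 (Gaussian envelope).** *There is $\eta_0(d)>0$ with the following property. Suppose $0<\eta\le\eta_0$ and $x>0$. For every strategy at a sufficiently high vertex, the probability space can be extended to carry variables $S$ and $G\sim N(0,V)$ such that*
$$\mathbb E[S\mid\tau]=\xi,\qquad s\le V\le\mathbb ES^2\le(1+C\delta)s,$$
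$$\mathbb E(S-G)^2\le C\eta s,\qquad \mathbb P(S\ne G)\le \frac{C}{\log(1/\eta)} .$$

For a nearly optimal strategy, $\xi$ thus approximates a Gaussian with relative squared error $O(\delta)$. But $\xi$ takes at most $L$ values, which gives the main lower bound.

**Theorem 3.2 (Full interaction).** *For every $d\ge2$ and $L\ge2$,*
$$\frac{c}{L^2\log L}\le\eta_{\rm int}(L)\le\frac{C}{L^2}.$$

### 3.2 The exact constant for sequential protocols

In a sequential protocol one child answers last, and it is enough to smooth that child's score. Repeating this along a path reduces the error from $O(\delta)$ to its sharp value.

**Proposition 3.3 (Sharp envelope).** *Consider the sequential class with $x>0$. For every strategy with $\rho\le2\eta^2$ at a sufficiently high vertex, there are $G\sim N(0,s)$ and an event $\mathcal E$ such that*
$$\mathbb P(\mathcal E)=1-o(1),\qquad \mathbb E\big[(G-\xi)^2\mathbf 1_{\mathcal E}\big]\le\Big(\frac d{d-1}+o(1)\Big)\eta s .$$
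*The $o(1)$ terms tend to zero as $\eta\downarrow0$, uniformly in $L$.*

**Theorem 3.4 (Sequential threshold).** *For every $d\ge2$,*
$$\lim_{L\to\infty}L^2\eta_{\rm seq}(L)=\Big(1-\frac1d\Big)\frac{\sqrt3\,\pi}2 .$$

### 3.3 Discussion

#### 3.3.1 How feedback is used

The optimal sequential protocol collects answers from $d-1$ children and forwards them to the last child. That child can then quantize on its parent's behalf, and the parent only relays the result. A fraction close to $1/d$ of the vertices need no quantization of their own, which accounts for the factor $1-1/d$.

#### 3.3.2 The remaining logarithm

Proposition 3.1 averages over the subtrees $k\asymp\log(1/\eta)$ levels below a vertex. Over these levels the available variance grows by $(1+\eta)^k$, which produces the logarithm in Theorem 3.2. We do not know whether it can be removed for fully interactive protocols.

## 4 Applications

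### 4.1 Bits per edge near the threshold

Let $b(\eta)$ be the least integer $b$ for which fully interactive protocols of bandwidth $2^b$ reconstruct. Inverting Theorem 3.2 gives the following.

**Corollary 4.1.** *For all sufficiently small $\eta>0$,*
$$\tfrac12\log_2\tfrac1\eta-\tfrac12\log_2\log\tfrac1\eta-C\ \le\ b(\eta)\ \le\ \tfrac12\log_2\tfrac1\eta+C .$$

In Example 2.1, the lower bound applies to $Rp$. Spreading the bits over several sweeps can therefore save at most a lower-order term.

### 4.2 Belief propagation with bounded memory

The lower bound of Theorem 3.4 applies to one-pass rules. The construction in Appendix C, with $J=0$, is itself one-pass.

**Corollary 4.2.** *For every $d\ge2$,*
$$\Big(1-\frac1d\Big)D\le\liminf_{L\to\infty}L^2\eta_{\rm one}(L)\le\limsup_{L\to\infty}L^2\eta_{\rm one}(L)\le D .$$

The flip probability $(1-\theta)/2$ differs from its critical value by $(1+o(1))\eta/(4\sqrt d)$. Hence the exponent in Theorem 3 of [8] is two.

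## 5 Conclusion

No amount of interaction or feedback lets bounded upward bandwidth reach the Kesten–Stigum threshold. The gap is $L^{-2+o(1)}$ for all three protocol classes, and we have found its leading constant for sequential protocols. It remains to decide whether the logarithm in Theorem 3.2 is needed, and whether the one-pass constant is strictly larger than the sequential one.

## References

[1] L. P. Barnes, Y. Han and A. Özgür. Lower bounds for learning distributions under communication constraints via Fisher information. *JMLR* 21, 2020.

[2] P. M. Bleher, J. Ruiz and V. A. Zagrebnov. On the purity of the limiting Gibbs state for the Ising model on the Bethe lattice. *J. Stat. Phys.* 79, 1995.

[3] C. Borgs, J. Chayes, E. Mossel and S. Roch. The Kesten–Stigum reconstruction bound is tight for roughly symmetric binary channels. *FOCS*, 2006.

[4] T. T. Cai and Y. Li. A van Trees lower bound for fully interactive differentially private federated learning. arXiv:2605.19813, 2026.

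[5] W. Evans, C. Kenyon, Y. Peres and L. J. Schulman. Broadcasting on trees and the Ising model. *Ann. Appl. Probab.* 10, 2000.

[6] R. M. Gray and D. L. Neuhoff. Quantization. *IEEE Trans. Inf. Theory* 44, 1998.

[7] P. Hall and C. C. Heyde. *Martingale Limit Theory and Its Application*. Academic Press, 1980.

[8] V. Jain, F. Koehler, J. Liu and E. Mossel. Accuracy-memory tradeoffs and phase transitions in belief propagation. *COLT*, 2019.

[9] H. Kesten and B. P. Stigum. Additional limit theorems for indecomposable multidimensional Galton–Watson processes. *Ann. Math. Statist.* 37, 1966.

[10] E. Kushilevitz and N. Nisan. *Communication Complexity*. Cambridge University Press, 1997.

[11] A. Moitra, E. Mossel and C. Sandon. Parallels between phase transitions and circuit complexity? *COLT*, 2020.

[12] E. Mossel. Recursive reconstruction on periodic trees. *Random Structures Algorithms* 13, 1998.

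[13] E. Mossel, J. Neeman and A. Sly. Reconstruction and estimation in the planted partition model. *Probab. Theory Related Fields* 162, 2015.

[14] J. Neveu. *Discrete-Parameter Martingales*. North-Holland, 1975.

[15] P. F. Panter and W. Dite. Quantization distortion in pulse-count modulation with nonuniform spacing of levels. *Proc. IRE* 39, 1951.

## Appendix A. Proofs for Fully Interactive Protocols

### A.1 Posterior factorization

For a history $h$ at $u$, let $E(h)$ be the event that the leaves below $u$ produce the answers of $h$ to the queries of $h$. Put $\xi(h)=\mathbb E[\sigma_u\mid E(h)]$. By Bayes' rule,
$$\mathbb P(E(h)\mid\sigma_u)=\mathbb P(E(h))\,(1+\sigma_u\xi(h)).\tag{1}$$

We write $\mathbb E_0$ for expectation in an *isolated run*, where a fixed strategy queries $u$ and the leaves have their marginal law. In such a run $\xi(h_t)$ is a martingale starting at zero. We write $\overline{\mathbb E}F$ for the supremum of $\mathbb E_0F$ over strategies.

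Every run of a strategy agrees, inside the subtree, with an initial part of an actual execution. To see this, take an execution that reaches the run's last query, and replace its leaves below $u$ by the present ones. The exchange on the edge above $u$ is unchanged up to that query. Thus strategies respect the bandwidth and cause only admissible queries lower down.

In particular, a strategy has at most $L$ final histories. Give each final history the reciprocal of the product of its alphabet sizes. These weights sum to at most one, and each is at least $1/L$.

**Lemma A.1 (Factorization).** *Run a strategy at $v$, and let $\mathcal U$ be the descendants of $v$ at a fixed depth $k\ge1$.*

1. *Given the answers from $\mathcal U$ so far, the posterior mean of $\sigma_v$ is obtained by setting $m_u=\xi(h_u)$ on $\mathcal U$ and applying $m_w=\bigoplus_{c\text{ child of }w}\theta m_c$.*
2. *Let $O_u$ be the leaf spins below $v$ but not below $u$, and let $H_u=\mathbb E[\sigma_u\mid O_u]$. Given $O_u$, the vertex $u$ faces a fixed strategy, and a history $h$ has $1+H_u\xi(h)$ times its isolated probability.*
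3. *For $I\subseteq\mathcal U$ and nonnegative functions $F_u$ of the final histories, $\mathbb E\prod_{u\in I}F_u\le2^{|I|}\prod_{u\in I}\overline{\mathbb E}F_u$.*

*Proof.* The answers from $\mathcal U$ determine the run above $\mathcal U$. Hence the observed event is $\bigcap_uE(h_u)$. These events are independent given $(\sigma_u)_{u\in\mathcal U}$, and (1) gives the first claim.

If $O_u$ is fixed, the answers of $u$ determine its later queries. Averaging (1) given $O_u$ proves the second claim.

For the third claim, condition on $(\sigma_u)_{u\in\mathcal U}$. Let $U_u(h)$ be the largest expectation of $F_u$, given $\sigma_u$ and $E(h)$, over strategies continuing from $h$. At each step at most one factor of $\prod_{u\in I}U_u(h_u)$ changes, and its conditional mean does not increase. The product is therefore a supermartingale. Finally, $U_u\ge F_u$, and $U_u(\emptyset)\le2\overline{\mathbb E}F_u$ by (1). ∎

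We also need a one-step inequality. Let $a$ be the posterior mean of $\sigma_v$ given observations from some of its children. Observe a further child, with score $\xi$, and put $b=\theta\xi$. The new observation has density $1+ab$ with respect to its isolated law. Using $1/(1+z)\ge1-z$ and $\mathbb E_0b=0$, we get
$$\mathbb E[(a\oplus b)^2\mid\text{past}]=1-(1-a^2)\,\mathbb E_0\frac{1-b^2}{1+ab}\le a^2+(1-a^2)\big(\mathbb E_0b^2-a\,\mathbb E_0b^3\big).\tag{2}$$

### A.2 Moment bounds

**Lemma A.2 (Moments).** *If $x>0$, then $\eta>0$. If also $\eta\le\eta_0(d)$, then for all sufficiently high vertices $u$ and all strategies,*
$$s\le C\eta,\qquad \mathbb EH_u^2\le C\eta,\qquad \mathbb E_0|\xi|^q\le Cs^{q/2}\quad(q=1,\dots,6).$$

*Proof.* Let $y_n$ be the second moment of the posterior mean given all leaves at height $n$. This posterior mean is symmetric, so the cubic term in (2) vanishes. Therefore
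$$y_{n+1}\le1-(1-\theta^2y_n)^d .$$
The right side is increasing in $y_n$, and $(1-z)^d\ge1-dz+z^2$ on $[0,1]$. Hence $y=\limsup y_n$ satisfies $y\le(1+\eta)y-\theta^4y^2$. Since $0<x\le y$, we obtain $\eta>0$ and $y\le d^2\eta$. This proves the first bound.

If $c$ is a sufficiently high child of $w$, then (2) gives $\mathbb EH_c^2\le\theta^2(\mathbb EH_w^2+C\eta)$. Iterating from $H_v=0$ proves the second bound, because $\theta^2\le(1+\eta_0)/2<1$.

Let $w_q(n)$ be the supremum of $\mathbb E_0|\xi|^q$ at height $n$. The cases $q\le2$ follow from the definition of $s$. A parent's score is a conditional expectation of $\bigoplus_c\theta\xi_c$, whose absolute value is at most $\theta\sum_c|\xi_c|$. Expand the $q$th power. Apply Lemma A.1(2) to the pure powers and Lemma A.1(3) to the mixed terms. For large $n$ this gives
$$w_q(n+1)\le d\theta^q(1+C\sqrt\eta)\,w_q(n)+C\sum\prod_iw_{q_i}(n),$$
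where the sum is over decompositions of $q$ into at least two positive parts. For $q\ge3$ and small $\eta_0$, the first coefficient is at most $3/4$. Taking upper limits and using induction on $q$ gives $\limsup_nw_q(n)\le Cs^{q/2}$. Since $s>0$, the claim follows after enlarging $C$. ∎

### A.3 Proof of Proposition 3.1

The next lemma bounds a quantity by a single martingale that works for all strategies.

**Lemma A.3 (Upper martingale).** *Let $A\ge0$ be a function of the history at $u$. There is a function $Y$ of the history such that, in every isolated run, $Y$ is a martingale starting at zero and*
$$A\le\overline{\mathbb E}A+Y,\qquad \mathbb E_0Y^2\le C\,(\overline{\mathbb E}A^3)^{2/3}.$$

*Proof.* Let $U(h)$ be the largest conditional expectation of $A$ over strategies continuing from $h$. Then $U\ge A$, $U_0=\overline{\mathbb E}A$, and $U$ is a supermartingale under every strategy. Define $\Delta Y_t$ as $U_t$ minus its isolated conditional mean given the previous history and the present query. Then $U=U_0+Y-K$, where $K$ is predictable and increasing with $K_0=0$. This gives the first inequality.

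By Jensen's inequality, $U^3$ is bounded by the analogous supermartingale for $A^3$. Hence $\mathbb P_0(U^*>\lambda)\le\overline{\mathbb E}A^3/\lambda^3$, and so $\|U^*\|_2\le C(\overline{\mathbb E}A^3)^{1/3}$.

The conditional mean of $K_\infty-K_{t-1}$ at time $t-1$ is at most $U_{t-1}$. Therefore
$$\mathbb E_0K_\infty^2\le2\,\mathbb E_0\sum_t\Delta K_t\,(K_\infty-K_{t-1})\le2\,\mathbb E_0[U^*K_\infty].$$
Thus $\|K_\infty\|_2\le2\|U^*\|_2$, which gives the bound on $Y=U-U_0+K$. ∎

Now run a strategy at $v$. Take $k=\lceil2\log_d(1/\eta)\rceil$ and $m=d^k$, so that
$$m\ge\eta^{-2},\qquad \theta^{2k}m=(1+\eta)^k\le1+C\delta .$$
Let $\mathcal U$ consist of the $m$ descendants at depth $k$, which we assume high enough for Lemma A.2. Let $\mathcal F_t$ be generated by their first $t$ answers, and put $M_t=\mathbb E[\sigma_v\mid\mathcal F_t]$. The final value $M$ satisfies $\mathbb E[M\mid\tau]=\xi$.

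**Step 1: a pathwise bound.** In the variables $\ell=\operatorname{artanh}m$, the recursion in Lemma A.1(1) reads
$$\ell_w=\sum_c\operatorname{artanh}(\theta\tanh\ell_c).$$
Each summand is $\theta$-Lipschitz in $\ell_c$. At the lowest level, the derivative of $\operatorname{artanh}(\theta\xi)$ is $\theta/(1-\theta^2\xi^2)$. So when $u$ answers,
$$|\Delta M_t|\le\frac{\theta^k|\Delta\xi_u|}{1-\theta^2(\xi_u^*)^2}.$$
With $A_u=(1+C(\xi_u^*)^2)[\xi_u]$, it follows that
$$[M]\le\theta^{2k}\sum_uA_u,\qquad \sum_t(\Delta M_t)^4\le\theta^{4k}\sum_uA_u^2 .\tag{3}$$

The Doob and Burkholder inequalities bound $\|\xi^*\|_q$ and $\|[\xi]^{1/2}\|_q$ by $C_q\|\xi\|_q$ for $q>1$. Lemma A.2 then gives $\overline{\mathbb E}A_u\le s+Cs^2$ and $\overline{\mathbb E}A_u^3\le Cs^3$. In particular, (3) and Lemma A.1(3) give
$$\sum_t\mathbb E(\Delta M_t)^4\le Cs^2/m\le C\eta^2s^2 .\tag{4}$$

**Step 2: concentration from above.** Apply Lemma A.3 to $A_u$ to obtain $Y_u$, with $\overline{\mathbb E}[Y_u]\le Cs^2$. In the run at $v$, write $\sum_uY_u=N+R$, where $N$ is an $\mathcal F_t$-martingale and $R$ is predictable. Only one vertex answers at each step, so
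$$\mathbb EN^2\le\sum_u\mathbb E[Y_u]\le Cms^2 .$$

To bound $R$, condition additionally on $O_u$. By Lemma A.1(2), when $u$ is queried after history $h$, the conditional mean of $\Delta Y_u$ is
$$\frac{H_u}{1+H_u\xi(h)}\,\mathbb E_0[\Delta\xi_u\,\Delta Y_u\mid h].$$
The denominator is also the density of the history $h$, so it cancels when we sum over histories. Jensen's inequality and Cauchy–Schwarz now give
$$\mathbb E|R|\le\sum_u\mathbb E|H_u|\,\big(\overline{\mathbb E}[\xi_u]\big)^{1/2}\big(\overline{\mathbb E}[Y_u]\big)^{1/2}\le Cm\sqrt\eta\,s^{3/2}\le Cm\eta s .$$
Put $V_0=(1+\eta)^k(s+Cs^2)$. By (3),
$$\mathbb E([M]-V_0)_+\le\theta^{2k}\big(\mathbb E|N|+\mathbb E|R|\big)\le C\eta s .\tag{5}$$

**Step 3: Brownian embedding.** We use Skorokhod's theorem [7, Appendix I]. For a centered law $\mu$ with finite fourth moment, Brownian motion has a randomized stopping time $T$ with
$$B(T)\sim\mu,\qquad \mathbb ET=\int z^2\,d\mu,\qquad \mathbb ET^2\le C\int z^4\,d\mu .$$
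Apply this successively to the conditional laws of $\Delta M_t$. After each embedding, draw the answer from its conditional law given the past and $\Delta M_t$, using fresh randomness.

This constructs the run together with a Brownian motion $B$ and a stopping time $T$. The whole run is known at time $T$, and $M=B(T)$. The difference $T-[M]$ is a sum of martingale differences, so (4) gives $\mathbb E(T-[M])^2\le C\eta^2s^2$. Together with (5), this yields
$$\mathbb E(T-V_0)_+\le C\eta s .$$

Set $V=V_0+\delta s$, $G=B(V)$ and $S=B(T\vee V)$. Optional stopping gives $\mathbb E[S\mid\tau]=\xi$, as well as
$$\mathbb ES^2-V=\mathbb E(S-G)^2=\mathbb E(T-V)_+\le C\eta s .$$
Markov's inequality gives $\mathbb P(S\neq G)\le\mathbb P(T>V)\le C\eta/\delta$. Finally, $s\le V\le(1+C\delta)s$. ∎

We record two consequences. First, $\mathbb E(S-\xi)^2\le(\rho+C\delta)s$. Hence the variable $G'=G\sqrt{s/V}\sim N(0,s)$ satisfies
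$$\|\xi-G'\|_2\le C\sqrt{s(\rho+\delta)} .\tag{6}$$
Second, factoring $\xi^3-G'^3$ and using the fourth-moment bound gives
$$|\mathbb E_0\xi^3|\le Cs^{3/2}\sqrt{\rho+\delta}.\tag{7}$$

### A.4 Proof of Theorem 3.2

**Lemma A.4 (Quantization on an event).** *Let $G\sim N(0,1)$, let $\xi$ take at most $L$ values, and let $\mathcal E$ be an event. Put $e=\mathbb E[(G-\xi)^2\mathbf 1_{\mathcal E}]$.*

1. *If $\mathbb P(\mathcal E)\ge1/2$, then $e\ge1/(64L^2)$.*
2. *If $L\to\infty$ and $\mathbb P(\mathcal E)\to1$, then $\liminf L^2e\ge D$.*

*Proof.* The probability that $G$ is within $1/(4L)$ of a value of $\xi$ is at most $1/4$. This proves the first claim.

For the second, fix disjoint intervals $I_1,\dots,I_r$ of length $w$. Let $p_i$ be the infimum of the Gaussian density $\varphi$ on $I_i$, and let $L_i$ be the number of values of $\xi$ in $I_i$. Then
$$w_i:=\int_{I_i}\mathbb P(\mathcal E\mid G=z)\,dz\to w.$$
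The points of $I_i$ within $t$ of a value of $\xi$ have total length at most $2t(L_i+1)$. Using Hölder's inequality in the last step,
$$e\ge\sum_ip_i\int_0^\infty2t\,\big(w_i-2t(L_i+1)\big)_+\,dt=\sum_i\frac{p_iw_i^3}{12(L_i+1)^2}\ge\frac{\big(\sum_ip_i^{1/3}w_i\big)^3}{12(L+r)^2}.$$
Let $L\to\infty$, and then refine and extend the family of intervals. The resulting constant is $(\int\varphi^{1/3})^3/12=D$. ∎

Suppose the fully interactive class reconstructs. We may assume $\eta\le\eta_0$, since otherwise the lower bound holds with a smaller $c$. Choose a strategy with $\rho\le2\eta^2$ at a sufficiently high vertex. Apply Proposition 3.1 and Lemma A.4(1) with $\mathcal E=\{S=G\}$. We obtain
$$\frac{s}{64L^2}\le\mathbb E(S-\xi)^2\le Cs\,\eta\log(1/\eta).$$
Since $\eta\log(1/\eta)\le\sqrt\eta$, this implies $\log(1/\eta)\le C\log L$. Substituting back gives $\eta\ge c/(L^2\log L)$.

The upper bound follows from Appendix C for large $L$, and from $\eta_{\rm int}\le d-1$ otherwise. ∎

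## Appendix B. The Sequential Lower Bound

### B.1 Smoothing along a path

Let $\mathcal W(S)$ be the transportation distance between the law of $S$ and $N(0,s)$ for the metric
$$\min\{1,\ |z-z'|/\sqrt{\eta s}\}.$$
Transportation distance for this metric is at most total variation distance. Put
$$\psi_0=C\delta,\qquad \psi_{j+1}=\eta+\theta^2\psi_j,\qquad \gamma=C/\log(1/\eta),$$
with $C$ as in Proposition 3.1. Then $\psi_j=O(\delta)$ uniformly in $j$.

**Lemma B.1.** *There is $K=K(d)$ such that the following holds for the sequential class, whenever $x>0$, $\eta\le\eta_0$ and $K^j\eta^{1/3}\le1$. Every strategy at a sufficiently high vertex admits a variable $S$ with $\mathbb E[S\mid\tau]=\xi$ and*
$$\mathbb ES^2\le s\big(1+\psi_j+K^j\eta^{1/3}(\rho+\delta)\big),\qquad \mathcal W(S)\le\gamma+K^{j+1}\sqrt{\rho+\delta}.$$

*Proof.* The case $j=0$ follows from Proposition 3.1, because $N(0,V)$ and $N(0,s)$ are $O(\delta)$ apart in total variation. We pass from $j$ to $j+1$. The constants $C$ below do not depend on $K$.

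List the children in the order in which they are queried, placing unqueried children last with the empty strategy. Let $\xi_i$ be the $i$th score. Let $\rho_i$ be the slack of the $i$th query, which is a function of the earlier answers. Put
$$a_0=0,\qquad a_i=a_{i-1}\oplus\theta\xi_i,\qquad \bar\rho=\sum_i\mathbb E\rho_i .$$
Lemmas A.1 and A.2 give $\|a_i\|_6\le C\sqrt s$.

*The children's slack.* By (7) and Cauchy–Schwarz, the cubic term in (2) contributes at most $Cs^2\sqrt{\bar\rho+\delta}$. Since $s\le C\eta$ and $\delta\ge\eta$, summing (2) gives
$$\mathbb Ea_d^2\le s\big(1+\eta-\theta^2\bar\rho+C\sqrt\eta\,(\bar\rho+\delta)\big).\tag{8}$$
Also $\mathbb Ea_d^2\ge\mathbb E\xi^2=(1-\rho)s$. For small $\eta_0$ we conclude that
$$\bar\rho+\delta\le C(\rho+\delta).\tag{9}$$

*The construction.* The induction hypothesis supplies a variable $S_d$ for the last child's query. Draw $S_d$ from its conditional law given that query and its answer, and set
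$$S=a_d+\theta(S_d-\xi_d).$$
Given all the answers, $S$ has mean $a_d$. Hence $\mathbb E[S\mid\tau]=\xi$ and
$$\mathbb ES^2=\mathbb Ea_d^2+\theta^2\,\mathbb E(S_d-\xi_d)^2.$$

*The second moment.* Given the first $d-1$ answers, the last answer has density at most $1+|a_{d-1}|$ with respect to its isolated law. The conditional mean of $(S_d-\xi_d)^2$ is therefore at most
$$(1+|a_{d-1}|)\,s\,\big(\rho_d+\psi_j+K^j\eta^{1/3}(\rho_d+\delta)\big).$$
The last factor is at most $C(\rho_d+\delta)$. Since $\rho_d\le1$, Hölder's inequality gives
$$\mathbb E\big[|a_{d-1}|(\rho_d+\delta)\big]\le C\sqrt\eta\,(\bar\rho+\delta)^{5/6}\le C\eta^{1/3}(\bar\rho+\delta).$$
The term $\theta^2\mathbb E\rho_d$ is cancelled by $-\theta^2\bar\rho$ in (8). We obtain
$$\mathbb ES^2/s\le1+\eta+\theta^2\psi_j+(C+K^j)\eta^{1/3}(\bar\rho+\delta).$$
By (9), this is the required bound when $K$ is large enough.

*The distribution.* Let $\mathbb Q$ be the law in which each answer is drawn from its isolated law given its query. The density
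$$\frac{d\mathbb P}{d\mathbb Q}=\prod_i(1+a_{i-1}\theta\xi_i)$$
lies between two positive constants and differs from one by at most $C\sum_i\xi_i^2$. Thus $\mathbb E_{\mathbb Q}\rho_i\le C\bar\rho$, and changing from $\mathbb P$ to $\mathbb Q$ costs at most $Cs$ in total variation.

Under $\mathbb Q$, couple each $\xi_i$ with $i<d$ to a Gaussian $G_i$ by (6). Couple $S_d$ to $G_d$ by the induction hypothesis. Each $G_i$ has law $N(0,s)$ given everything constructed before it, so the $G_i$ are independent. Now make four replacements.

1. Replace $S$ by $\theta(\xi_1+\dots+\xi_{d-1}+S_d)$. The difference is at most $C\sum_i|\xi_i|^3$, so the cost is at most $Cs^{3/2}/\sqrt{\eta s}\le C\sqrt\eta$.
2. Replace $S_d$ by $G_d$. The cost is at most $\gamma+CK^{j+1}\sqrt{\bar\rho+\delta}$.
3. Replace the remaining $\xi_i$ by $G_i$. Conditionally on $(\xi_i,G_i)_{i<d}$, this only shifts the mean of a Gaussian. The total variation cost is at most $\sum_{i<d}\mathbb E_{\mathbb Q}|\xi_i-G_i|/\sqrt s\le C\sqrt{\bar\rho+\delta}$.
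4. Replace the resulting law $N(0,(1+\eta)s)$ by $N(0,s)$. The cost is at most $C\eta$.

Adding these costs and using (9) completes the induction for large $K$. ∎

### B.2 Proof of Proposition 3.3 and the lower bound in Theorem 3.4

Take $j=\lceil2\log_d\log(1/\eta)\rceil$. Then $K^j$ is bounded by a power of $\log(1/\eta)$, and
$$\psi_j\le\frac{\eta}{1-\theta^2}+C\theta^{2j}\delta=\Big(\frac d{d-1}+o(1)\Big)\eta .$$
For $\rho\le2\eta^2$, Lemma B.1 gives
$$\mathbb E(S-\xi)^2\le\Big(\frac d{d-1}+o(1)\Big)\eta s,\qquad \mathcal W(S)=o(1).$$
By Markov's inequality, $S$ can be coupled to $G\sim N(0,s)$ so that $|S-G|=o(\sqrt{\eta s})$ on an event of probability $1-o(1)$. The triangle inequality in $L^2$ on this event proves Proposition 3.3.

Now suppose the sequential class reconstructs along a sequence with $L\to\infty$ and $L^2\eta$ bounded. Then $\eta\to0$. Proposition 3.3 and Lemma A.4(2) give $\liminf L^2\eta\ge(1-1/d)D$. ∎

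## Appendix C. The Matching Construction

### C.1 Quantizing a nearly Gaussian variable

For a centered variable $W$, define
$$\zeta(W)=\sup_{t\ne0}|t|^{-3}\big|\mathbb Ee^{itW/\|W\|_2}-e^{-t^2/2}\big| .$$
Let $r(z)=e^{iz}-1-iz+z^2/2$. When $W$ has variance one, the difference in this definition equals $\mathbb E\,r(tW)-\mathbb E\,r(tG)$ with $G\sim N(0,1)$. We will use the bounds
$$|r(z)|\le|z|^3,\qquad |r(z)-r(z')|\le|z-z'|\,(z^2+z'^2).\tag{10}$$

**Lemma C.1.** *For all $K,\varepsilon>0$ there are $\alpha>0$ and $L_0$ with the following property. Suppose $L\ge L_0$, and let $W$ have mean zero, variance one, $\mathbb EW^6\le K$ and $\zeta(W)\le\alpha$. Then some partition of $\mathbb R$ into $L$ cells satisfies*
$$\mathbb E\big(W-\mathbb E[W\mid\text{cell}]\big)^2\le(1+\varepsilon)D/L^2 .$$

*Proof.* It suffices to treat a sequence with $L\to\infty$ and $\zeta(W)\to0$. Along it, $W$ converges in law to $N(0,1)$. Fix $\beta\in(0,1)$ and the density
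$$g(z)=(1-\beta)\frac{\varphi(z)^{1/3}}{\int\varphi^{1/3}}+\frac{\beta}{2(1+|z|)^2}.$$
Place cell boundaries at the quantiles $(i+U)/(L-1)$ of $g$, for $0\le i\le L-2$, with $U$ uniform on $(0,1)$. Fix $R>0$. Represent a cell that meets $[-R,R]$ by its midpoint, and any other cell by its endpoint nearest zero.

Uniformly for $|z|\le R$, the squared error averaged over $U$ is $(1+o(1))/(12L^2g(z)^2)$. For $|z|>R$ and large $L$, the error is at most $2/(Lg(z))$, because $g$ is continuous and decreasing in $|z|$. Weak convergence and the sixth-moment bound give
$$\limsup L^2\,\mathbb E(\text{error})^2\le\int\frac{\varphi}{12g^2}+\frac{C_{K,\beta}}{R^2}\le\frac D{(1-\beta)^2}+\frac{C_{K,\beta}}{R^2}.$$
Let $R\to\infty$ and then $\beta\to0$. Fixing the best $U$ and using conditional means as representatives can only reduce the error. ∎

### C.2 The protocol

Fix an integer $J\ge0$ and $\varepsilon\in(0,1)$. We show that, for all large $L$, a sequential protocol reconstructs at
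$$\eta=\frac{(1+2\varepsilon)D}{L^2\sum_{j=0}^Jd^{-j}} .\tag{11}$$
Letting $J\to\infty$ and $\varepsilon\to0$ then completes Theorem 3.4. For $J=0$ the protocol is one-pass, which completes Corollary 4.2. In this section constants may depend on $J$, and $x>0$ is a small number chosen after $L$.

A vertex $v$ responds to a *plain query* as follows.

1. **Height greater than $J$.** Let $v=v_0,\dots,v_J$ be the path that follows last children. For $j<J$, the vertex $v_j$ sends plain queries to its first $d-1$ children and passes all answers gathered so far to $v_{j+1}$. The vertex $v_J$ sends plain queries to all its children. It computes the posterior mean $M$ of $\sigma_v$ given the gathered answers and their public coins. It quantizes $M$ by Lemma C.1, and the cell index is relayed upward.
2. **Height at most $J$.** The vertex fetches one leaf spin $\sigma$ and computes $M=\mathbb E[\sigma_v\mid t\sigma+Z]$, where $Z$ is an independent standard Gaussian. The number $t$ is chosen so that $\mathbb EM^2=\Gamma x$, with $\Gamma$ defined below. It quantizes $M$ in the same way.
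3. **Normalization.** A public coin decides whether the index is replaced by a constant. Its probability is chosen so that the score $X=\mathbb E[\sigma_v\mid\text{coin, answer}]$ has $\mathbb EX^2=x$.

Each edge carries at most one answer, from an alphabet of size at most $L$.

In the first case, give the $i$th plainly queried vertex the weight $w_i=\theta^{j}$, where $j$ is its depth below $v$. Then
$$\Gamma:=\sum_iw_i^2=(d-1)\sum_{j=1}^J\theta^{2j}+d\theta^{2J+2}=1+\eta\sum_{j=0}^J\theta^{2j}.$$
By (11), we have $1+(1+2\varepsilon)D/L^2\le\Gamma\le1+C/L^2$. For large $L$ we also have $\sum_iw_i^3\le\theta\Gamma\le3/4$.

### C.3 Analysis

We prove by induction on the height that the normalization is possible and that
$$\mathbb EX^2=x,\qquad \mathbb E|X|^q\le K_qx^{q/2}\quad(3\le q\le6),\qquad \zeta(X)\le\alpha .\tag{12}$$
The constants $K_q$ are chosen first. Then $\alpha$ is taken from Lemma C.1 for $K_6$ and $\varepsilon$. Finally, $L$ is taken large and $x$ small.

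Consider a vertex of height greater than $J$, and let $X_i$ be the scores of the gathered answers.

*Moments.* We have $|M|\le\sum_iw_i|X_i|$. The $X_i$ are independent given the spins of their vertices, with conditional densities at most two. Expanding the $q$th power gives
$$\mathbb E|M|^q\le\big(\tfrac34K_q+C_q\big)x^{q/2},$$
where $C_q$ depends only on $d$, $J$ and the constants for lower moments. Choose the $K_q$ successively so that $K_q\ge4C_q$ and $K_q\ge2\,\mathbb E|Z|^q$. Then $\mathbb E|M|^q\le K_qx^{q/2}$.

*Variance and shape.* The joint law of the $X_i$ has a density with respect to the product of their marginals. By (1), this density differs from one by at most $C\sum_i|X_i|$. The recursion for $M$ also gives
$$\Big|M-\sum_iw_iX_i\Big|\le C\sum_iX_i^2.$$
It follows that $\mathbb EM^2=\Gamma x\,(1+O(\sqrt x))$.

Under the product law, multiplying characteristic functions gives
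$$\zeta\Big(\sum_iw_iX_i\Big)\le\alpha\sum_i\big(w_i/\sqrt\Gamma\big)^3\le\tfrac34\alpha .$$
By (10) and the moment bounds, the change of law and the nonlinear remainder add $O(\sqrt x)$. Hence $\zeta(M)\le\tfrac45\alpha$ for small $x$.

The same conclusions about $M$ hold at heights at most $J$. There $\mathbb EM^2=\Gamma x$ by construction, and $M/\sqrt{\Gamma x}\to Z$ in $L^6$ as $x\to0$.

*Quantization.* By Lemma C.1, the score of the cell index has second moment at least
$$\Gamma x\,(1-O(\sqrt x))\Big(1-\frac{(1+\varepsilon)D}{L^2}\Big).$$
This exceeds $x$ for large $L$ and small $x$, so the normalization is possible.

The final score $X$ is a conditional expectation of $M$. It therefore inherits the moment bounds, and
$$\mathbb E(M-X)^2=\mathbb EM^2-x\le Cx/L^2 .$$
Applying (10) once more gives $\zeta(X)\le\zeta(M)+C/L\le\alpha$ for large $L$. This proves (12).

At every height, the root can output the sign of its score. This guess is correct with probability $(1+\mathbb E|X|)/2\ge(1+x)/2$, so the protocol reconstructs. ∎
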